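# Convergence, Oscillation and Chaos in Scalar Semilinear 1D Parabolic PDEs with Regular Linear Two-Point Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded solutions of a scalar equation $u_t=u_{xx}+f(x,u,u_x)$ converge to an equilibrium under separated boundary conditions, and obey the Poincaré–Bendixson alternative under periodic ones. In this paper, this theory is completed for all linear, homogeneous two-point boundary conditions that are regular in the sense of Birkhoff. Such conditions are given by one $2\times2$ matrix at each endpoint, and the possible dynamics are decided by the product of the two determinants. If the product is nonnegative, the Poincaré–Bendixson alternative holds for every smooth $f$ and every $C^1$-bounded solution. If it is negative, every smooth vector field on a closed manifold occurs on a locally exponentially attracting invariant manifold, up to an arbitrarily small $C^1$ perturbation and a constant rescaling of time, for some polynomial $f=f(x,u)$. In particular, a single reaction-diffusion equation on an interval, with static linear boundary conditions, can have chaotic attractors of arbitrarily high dimension.

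## I. INTRODUCTION

Boundary conditions that couple the ends of an interval arise in models of rings, of repeating media and of boundary feedback. For example, consider the heat equation
$$u_t=u_{xx},\qquad u(t,1)=u(t,0),\quad u_x(t,1)=\beta u_x(t,0).\tag{1}$$
For $\beta=1$, these conditions are periodic. For any other $\beta\neq-1$, little seems to change. The operator $\partial_x^2$ has the same nullspace and the same eigenvalues, and every solution converges to a constant.

For linear PDEs with such coupled conditions, Jagt, Chernyshenko and Peet [1] developed a convex test for convergence to non-stationary trajectories, with nonlinear PDEs as an intended application. Sum-of-squares tests for local stability of polynomial PDEs have since appeared [2]. A global test, however, depends on a prior question: for given boundary conditions, which trajectories can solutions of a nonlinear PDE approach?

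For scalar parabolic equations, the answer is classical in two cases. Under separated conditions, bounded solutions converge to an equilibrium [3], [4], and the class of global attractors is the same for all dissipative conditions of this type [5]. Under periodic conditions, Fiedler and Mallet-Paret proved a Poincaré–Bendixson theorem [6]. A central tool in both cases is the decay of the number of zeros [7], [8]. Oscillations are also known to occur in a thermostat model [9] and under dynamic boundary conditions [10]. Complicated dynamics have been constructed by adding an integral term to the equation [11], or by passing to higher space dimensions [12], [13]. To our knowledge, no classification was available for general two-point conditions, nor was it known that they can produce chaos.

In this paper, we give such a classification. For the conditions in (1), it shows that limit sets are planar for every smooth nonlinearity if $\beta\ge0$. If $\beta<0$ and $\beta\ne-1$, polynomial reaction terms produce chaotic attractors of arbitrarily high dimension.

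There are three difficulties. First, how should zeros be counted when they can enter through the boundary? Second, how can a scalar potential place arbitrarily many eigenvalues at the origin, while keeping the others stable? Third, since these eigenvalues necessarily form a single Jordan block, how can a general vector field be recovered from them?

We state the classification in Sec. III, and answer these questions in Secs. IV, V and VI. Examples follow in Sec. VII. We treat only scalar equations, and do not include the integral terms that [1] allows in the boundary conditions.

## II. NOTATION

Function spaces are taken over $[0,1]$, and $\|\cdot\|$ is the $L_2$ norm. We write
$$\hat u:=(u,u_x)^T,\qquad \Pi u:=\hat u(\tfrac12).$$
For vectors $p,r\in\mathbb C^2$, let $[p,r]:=\det(p\ \,r)$. The shift matrix of any size is denoted by $J$, so that $(J\xi)_j=\xi_{j+1}$ and the last entry of $J\xi$ is zero. Forward and backward limit sets are denoted by $\omega(\cdot)$ and $\alpha(\cdot)$. Periodic orbits are understood to be nonconstant. A closed manifold is a smooth compact manifold without boundary.

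## III. A CLASSIFICATION OF TWO-POINT BOUNDARY CONDITIONS

For $f\in C^\infty([0,1]\times\mathbb R^2)$, consider
$$u_t=u_{xx}+f(x,u,u_x),\qquad E_0\hat u(t,0)+E_1\hat u(t,1)=0,\tag{2}$$
where $E_0,E_1\in\mathbb R^{2\times2}$ and $(E_0\ E_1)$ has rank two. Define
$$d_0:=\det E_0,\qquad d_1:=\det E_1.$$
Row operations multiply $(d_0,d_1)$ by a nonzero constant, and the reflection $x\mapsto1-x$ replaces it by $(-d_1,-d_0)$. The sign of $d_0d_1$ is therefore intrinsic. The conditions are separated exactly when $d_0=d_1=0$.

### A. Regular Boundary Conditions

**Definition 1.** The boundary conditions are *regular* if, after row operations and possibly a reflection, they take one of the following forms:

- (R1) $\ u_x(0)=a_0u(0)-b_0u(1)$ and $-u_x(1)=a_1u(1)-b_1u(0)$;
- (R2) $\ u(1)=au(0)$ and $b_1u_x(1)=b_0u_x(0)+\gamma u(0)$, where $b_0+ab_1=1$;
- (R3) $\ u(0)=u(1)=0$.

Up to a common factor, $(d_0,d_1)$ equals $(b_1,b_0)$ in (R1) and $(ab_0,b_1)$ in (R2). Defn. 1 is Birkhoff regularity [14]. It excludes only conditions of the second form with $b_0+ab_1=0$ and $b_1\neq0$, for which even the heat equation is ill-posed in $L_2$ [15].

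Let $X\subset H^2$ be the subspace defined by the boundary conditions. Differences and time derivatives of solutions of (2) satisfy, for $t>0$, linear equations
$$v_t=v_{xx}+A_1(t,x)v_x+A_0(t,x)v,\qquad v(t)\in X,\tag{3}$$
with smooth coefficients. The following facts are proved in the Appendix.

**Lemma 2.** For regular conditions, $\partial_x^2:X\to L_2$ generates an analytic semigroup, and its fractional power space $Z$ of order $7/8$ embeds in $C^1$. Moreover:

1. Equation (2) defines a local semiflow on $Z$. For $t>0$, solutions are smooth up to the boundary, and $u_t(t)\in Z$ depends continuously on $u(0)$.
2. A solution that is bounded in $C^1$ is global and has a precompact orbit in $Z$.
3. Equation (3) has a strongly continuous evolution operator on $Z$. Its solutions are smooth after the initial time, and a solution with $v(t_0)=0$ for some $t_0$ vanishes at all times.

We call a solution *bounded* if it is bounded in $C^1$. Its limit set $\Omega$ is then compact and connected, and the semiflow restricts to a continuous flow on $\Omega$.

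### B. The Main Result

**Theorem 3.** Suppose the boundary conditions in (2) are regular.

1. If $d_0=d_1=0$, then every bounded solution converges to an equilibrium.
2. If $d_0d_1\ge0$ and $(d_0,d_1)\neq(0,0)$, then $\Pi$ is injective on the limit set $\Omega$ of every bounded solution. Either $\Omega$ is a single periodic orbit, or $\alpha(w)$ and $\omega(w)$ consist of equilibria for every $w\in\Omega$. Periodic orbits do occur for some $f$.
3. Suppose $d_0d_1<0$. Let $Y$ be a smooth vector field on a closed manifold $\Sigma$, and let $\mathcal U$ be an open $C^1$ neighbourhood of $Y$. Then there exist a polynomial $f=f(x,u)$, a $C^1$ embedding $\iota:\Sigma\to Z$, a field $\tilde Y\in\mathcal U$ and $\delta>0$ such that:
   - $u(t)=\iota(p(\delta t))$ solves (2) whenever $\dot p=\tilde Y(p)$;
   - $\iota(\Sigma)$ attracts a neighbourhood in $Z$ exponentially.

The first statement is due to Zelenyak and Matano [3], [4], and the periodic case of the second is due to [6]. We prove the second statement in general, and the third. Together, they give the following dichotomy.

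**Corollary 4.** For regular conditions, the limit sets of all bounded solutions embed in the plane for all smooth $f$ if and only if $d_0d_1\ge0$. If $d_0d_1<0$, then polynomials $f(x,u)$ yield local attractors that are limit sets of single solutions, have positive topological entropy, and have arbitrarily high dimension.

*Proof.* For $d_0d_1\ge0$, use the first two statements. For $d_0d_1<0$, apply the third to the geodesic flow of a closed hyperbolic manifold of any dimension at least two. This is a transitive Anosov flow, and so is every $C^1$-close flow. ∎

## IV. A POINCARÉ–BENDIXSON THEOREM FOR $d_0d_1\ge0$

In this section, we prove the second statement of Thm. 3. The conditions are of type (R1) or (R2), and we fix a sign $\sigma\in\{-1,1\}$ as follows.

- In (R1), we have $b_0b_1\ge0$. Choose $\sigma$ such that $\sigma b_0\ge0$ and $\sigma b_1\ge0$.
- In (R2), the numbers $b_0$ and $ab_1$ have sum one and nonnegative product, so both are nonnegative. Choose $\sigma$ such that $\sigma a\ge0$ and $\sigma b_1\ge0$.

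### A. A Zero Number for Coupled Boundary Conditions

We count sign changes with a prescribed parity, as is done for cyclic feedback systems [16].

**Definition 5.** For nonzero $v\in Z$, let $z(v)$ be the supremum of all $m$ for which there are $0<x_1<\dots<x_m<1$ such that
$$v(x_1),\ \dots,\ v(x_m),\ \sigma v(x_1)$$
strictly alternate in sign. Set $z(v)=0$ if there is no such $m$.

Thus, if $v$ has $S<\infty$ sign changes in $(0,1)$, then $z(v)$ is whichever of $S$ and $S+1$ satisfies $(-1)^{z(v)}=\sigma$. The next proof adapts the nodal domain argument of [17].

**Lemma 6.** For every nonzero solution of (3), $z(v(t))$ is nonincreasing.

*Proof.* Fix $t_1<t_2$. Choose a smooth function $\zeta$ satisfying, in case (R1),
$$\zeta'(0)<a_0\zeta(0)-|b_0|\zeta(1),\qquad -\zeta'(1)<a_1\zeta(1)-|b_1|\zeta(0),$$
and in case (R2),
$$\zeta(1)=|a|\zeta(0),\qquad b_0\zeta'(0)-|b_1|\zeta'(1)+\gamma\zeta(0)<0.$$
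We take $\zeta>0$ on $[0,1]$, except in (R2) with $a=0$. In that case, we take $\zeta>0$ on $[0,1)$, $\zeta'(1)=-1$, and $\zeta''(1)<\min_{[t_1,t_2]}A_1(\cdot,1)$. In all cases, for large $K$,
$$K\zeta>\zeta''+A_1\zeta'+A_0\zeta\quad\text{on }[t_1,t_2]\times[0,1].\tag{4}$$

The function $W:=e^{-Kt}v/\zeta$ is continuous on this rectangle, using the ratio of derivatives where $\zeta=0$. Extend it continuously to $x\in\mathbb R$ by requiring that $W(t,x+2)=\sigma W(t,x)$ and that $W$ be affine in $x$ on $[1,2]$. We call the intervals $[1,2]+2\mathbb Z$ *bridges*.

We claim that every component $D$ of $\{W\ne0\}$ in the cylinder $[t_1,t_2]\times\mathbb R/4\mathbb Z$ meets $\{t=t_1\}$. Suppose not. We may assume that $W>0$ on $D$. Then $W$ attains its maximum $\mu>0$ over $D$ at some $(t_*,x_*)\in D$, with $t_*>t_1$. As $W$ is affine on bridges, we may take $x_*$ outside their interiors. Shifting by 2 and replacing $v$ by $\sigma v$ if necessary, we may assume $x_*\in[0,1]$.

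Let $\bar v:=\mu e^{Kt}\zeta$. Then $v\le\bar v$ near $(t_*,x_*)$, with equality at that point. If also $v_x=\bar v_x$ there, then $v_{xx}\le\bar v_{xx}$ and $v_t\ge\bar v_t$, contradicting (4). This excludes $x_*\in(0,1)$, and also $x_*=1$ when $\zeta(1)=0$.

Thus $x_*$ is an end of a bridge. At the other end, $W\le\mu$, because that end lies in $D$ if $W$ is positive there. We now evaluate the boundary conditions at $t_*$.

In case (R1) with $x_*=0$, we have $\sigma v(1)\le\bar v(1)$, and so
$$v_x(0)=a_0v(0)-|b_0|\sigma v(1)\ge a_0\bar v(0)-|b_0|\bar v(1)>\bar v_x(0).$$
This contradicts $v\le\bar v$ near $x=0$. The case $x_*=1$ is symmetric.

In case (R2) with $a\ne0$, $W$ is constant along bridges, so both ends are maxima and we may take $x_*=0$. Then $v_x(0)\le\bar v_x(0)$ and $\sigma v_x(1)\ge\bar v_x(1)$. If $a=0$, then $x_*=0$ and the same two inequalities hold, the second being the statement $\sigma W(t_*,1)\le\mu$. Either way,
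$$0=b_0v_x(0)-|b_1|\sigma v_x(1)+\gamma v(0)\le b_0\bar v_x(0)-|b_1|\bar v_x(1)+\gamma\bar v(0)<0.$$
This contradiction proves the claim.

Now take points $x_1,\dots,x_m$ as in Defn. 5 for $v(t_2)$, and extend them by $x_{i+m}=x_i+2$. By the claim, $(t_2,x_i)$ is joined to some $(t_1,y_i)$ by a path in $[t_1,t_2]\times\mathbb R$ on which $W\neq0$. Choose these paths periodically, so that $y_{i+m}=y_i+2$. Consecutive paths carry opposite signs and cannot meet, so $y_i<y_{i+1}$.

Since $W$ is affine on bridges, each $y_i$ can be moved into $(0,1)+2\mathbb Z$ without passing a zero. Hence $z(v(t_1))\ge m$. ∎

Call $v\in Z$ *nondegenerate* if $z$ is finite and constant on a neighbourhood of $v$ in $Z$.

**Lemma 7.** Let $v$ be a nonzero solution of (3) on an open time interval.

1. The times at which $v(t)$ is nondegenerate are dense. In particular, $z(v(t))$ is always finite.
2. If $z(v(t))$ is constant near $t_0$, then $\Pi v(t_0)\neq0$.

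*Proof.* Every time interval contains a subinterval on which each of $v(\cdot,0)$ and $v(\cdot,1)$ vanishes either identically or nowhere. On such a subinterval, Angenent's theorem [7], [8] states that all zeros of $v(t)$ in $[0,1]$ are simple, except at a discrete set of times. It therefore suffices to show that any $v\in Z$ with only simple zeros is nondegenerate.

Let $S$ be the number of its interior zeros. These persist under small perturbations, and a new zero can only enter at an endpoint where $v$ vanishes. There are three cases.

- In (R1), $v$ vanishes at no more than one endpoint, since otherwise $\hat v(0)=0$. If $v(0)=0$, then $v_x(0)=-|b_0|\sigma v(1)$. The other endpoint is symmetric.
- In (R2) with $a=0$, no zero can enter at $x=1$. If $v(0)=0$, then $v_x(0)=|b_1|\sigma v_x(1)$.
- In (R2) with $a\neq0$, $v$ vanishes at both endpoints or at neither. If it vanishes at both, then $v_x(0)$ and $\sigma v_x(1)$ have the same sign. For a perturbation $\tilde v$, a zero enters at $0$ only if $\tilde v(0)v_x(0)<0$, and at $1$ only if $\tilde v(0)v_x(0)>0$.

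In every case, at most one zero enters. Whenever one can enter, the sign of $v$ near $0$ is opposite to that of $\sigma v$ near $1$, so $z(v)=S+1$. Hence $z$ is unchanged by the perturbation.

For the second statement, let $m$ be the constant value, and suppose $\Pi v(t_0)=0$. Fix a two-dimensional subspace of $C_c^\infty(0,1)$ on which $\Pi$ is bijective. By strong continuity, for $t_1<t_0$ close to $t_0$ there is a solution $y$ of (3), starting in this subspace at $t_1$, with $\Pi y(t_0)=(0,1)^T$.

Choose $t_1$ such that $v(t_1)$ is nondegenerate. Then $z((v+\epsilon y)(t_1))=m$ for small $|\epsilon|$. At time $t_0$, the function $v+\epsilon y$ retains $m$ alternating points of $v$. It also crosses zero at $x=\frac12$, in a direction set by the sign of $\epsilon$. For one of the two signs, this adds two alternating points, contradicting Lem. 6. ∎

### B. The Structure of Limit Sets

The use of a zero number to project limit sets into the plane is due to [6]; see also [16]. We give the argument in full, since we have only the properties in Lem. 6 and Lem. 7.

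**Proposition 8.** Let $u$ be a bounded solution with limit set $\Omega$. Then $\Pi$ is injective on $\Omega$. Either $\Omega$ is a single periodic orbit, or $\alpha(w)$ and $\omega(w)$ consist of equilibria for all $w\in\Omega$.

*Proof.* We identify $p\in\Omega$ with the entire solution $p(t)$ through it. For distinct solutions $p,q$, let
$$\kappa(p,q):=\lim_{t\to\infty}z(p(t)-q(t)).$$
Say that distinct $p,q\in\Omega$ have *level* $k$ if $z(p(t)-q(t))=k$ for all $t\in\mathbb R$. In that case $\Pi p\ne\Pi q$, by Lem. 7. Evaluating at nondegenerate times and using monotonicity gives three facts.

- (L1) If $t_n\to\infty$ and $(p(t_n),q(t_n))$ converges to a pair of distinct points of $\Omega$, then that pair has level $\kappa(p,q)$.
- (L2) A pair of distinct points that is a limit of pairs of level $k$ has level $k$.
- (L3) The level is locally constant among the pairs that have one.

We also use the classical planar lemma [18, Ch. VII]. Suppose a simple $C^1$ curve crosses a segment $\ell$ transversally, always in the same direction. Then its crossings are ordered monotonically along $\ell$. The arc between two consecutive crossings, closed up by part of $\ell$, is a Jordan curve. The points just before and just after this arc lie in different complementary components $D_-$ and $D_+$. Any crossing of that part of $\ell$ in the given direction leads from $D_-$ to $D_+$.

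*Step 1: single orbits.* Let $w\in\Omega$ be nonstationary, with orbit closure $K_w$ and minimal period $T_w\in(0,\infty]$. Applying (L1) to $u(\cdot+\tau)$ and $u$ shows that $(w(\tau),w)$ has a level for $0<\tau<T_w$. By (L3), this level is a constant $k_w$. By (L2), all pairs of distinct points of $K_w$ have level $k_w$, so $\Pi$ is injective on $K_w$.

Likewise, $z(u_t(t))$ is eventually constant. Hence $z(w_t(t))$ is constant, and $\Pi w_t(t)\ne0$ for all $t$.

If $w$ is not periodic, the curve $\Pi w(t)$ is therefore simple. It crosses a short transversal through $\Pi w(0)$ in one direction only. Monotonicity of the crossings gives
$$w\notin\alpha(w)\cup\omega(w).\tag{5}$$

*Step 2: all of $\Omega$.* If $\Omega$ is a single equilibrium or periodic orbit, we are done. Otherwise, (5) shows that $u$ does not lie in $\Omega$, so $\kappa(p):=\kappa(u,p)$ is defined for all $p\in\Omega$.

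We first show that $\kappa$ is constant on each orbit closure $K_w$. This is trivial for an equilibrium. If $w$ is neither stationary nor periodic, and $p\in K_w$, choose $t_n\to\infty$ with $u(t_n)\to w$ and $p(t_n)\to p'$. Then $p'\in\alpha(w)\cup\omega(w)$, so $p'\ne w$, and (L1) gives $\kappa(p)=k_w$.

If $w$ is periodic, choose $q\in\Omega\setminus K_w$ and $t_n\to\infty$ with $u(t_n)\to q$ and $w(t_n)\to w(s_0)$. Then $(q,w(s+s_0))$ has level $\kappa(w(s))$, which is independent of $s$ by (L3).

Next, let $K\subset\Omega$ be any compact invariant set on which $\kappa$ has a constant value $k$. For each $p\in K$, there is a time at which $u-p$ is nondegenerate with $z=k$. From that time on, $z(u-p')=k$ for all nearby $p'\in K$. By compactness and invariance, there is $T$ such that
$$z(u(t)-p)=k\qquad\text{for all }t\ge T,\ p\in K.\tag{6}$$

Let $p,q\in\Omega$ be distinct. Apply (6) to $K_p$, and pass to the limit along $u(t_n)\to q$ at nondegenerate times of $q-p$. This shows that $(q,p)$ has level $\kappa(p)$. By symmetry, $\kappa(p)=\kappa(q)$. Thus $\Pi$ is injective on $\Omega$, and (6) holds with $K=\Omega$. By Lem. 7,
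$$\Pi u(t)\notin\Pi\Omega\qquad\text{for all large }t.\tag{7}$$

*Step 3: the alternative.* Let $p\in\Omega$ be nonstationary. If $t_n\to\infty$ and $\Pi u(t_n)\to\Pi p$, then $u(t_n)\to p$ by injectivity, and $u_t(t_n)\to p_t(0)$. Hence there is a short segment $\ell$ through $\Pi p$ that is crossed only transversally, and in one direction, by all projected orbits in $\Omega$ and by $\Pi u(t)$ for large $t$.

No nonperiodic orbit in $\Omega$ crosses $\ell$ twice. Otherwise, form the Jordan curve of the planar lemma. By (7), $\Pi u(t)$ can eventually cross it only from $D_-$ to $D_+$, and so it ends up in one component. But it accumulates at points of both.

Since $p$ was arbitrary, $\alpha(w)$ and $\omega(w)$ consist of equilibria for every nonperiodic $w\in\Omega$.

It remains to exclude a periodic orbit $K_p\ne\Omega$. By connectedness and invariance, points of $\Omega\setminus K_p$ accumulate at $p$. Those close to $p$ cross $\ell$ twice, and are therefore periodic. So infinitely many periodic orbits cross $\ell$.

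Their projections are disjoint Jordan curves. Each meets $\ell$ in just one point, since crossings of a Jordan curve that are adjacent along $\ell$ have opposite directions. Among any three of these curves, the middle one along $\ell$ separates the other two. Since $\Pi u(t)$ accumulates on all three, this contradicts (7). ∎

### C. Existence of Periodic Orbits

**Lemma 9.** For regular conditions with $(d_0,d_1)\ne(0,0)$, there is an $f$, linear in $(u,u_x)$, for which (2) has a periodic orbit.

*Proof.* For $\rho>0$, let $g(x):=(3x^2-2x^3)\log\rho$. The substitution $u=e^gy$ transforms $y_t=y_{xx}$, with conditions $E_0\hat y(0)+\rho E_1\hat y(1)=0$, into a linear equation of the form (2). Its eigenvalues $\lambda=k^2$ are the roots of
$$h(\lambda)=-(d_0/\rho+\rho d_1),$$
where $h$ is entire and independent of $\rho$. By (R1) and (R2), $h(k^2)=Ck^je^k(1+o(1))$ as $\operatorname{Re}k\to\infty$, for some real $C\ne0$ and $j\in\{0,1\}$.

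For one choice of sign, the right-hand side can be made equal to $\pm Cr^je^r$ for every large $r$. As $r\to\infty$, the functions $h((r+s)^2)/(Cr^je^r)$ converge locally uniformly to $e^s$. By Hurwitz's theorem, there is a root with $s$ near $\pi i$ or $2\pi i$, and hence a nonreal eigenvalue $\lambda$. Subtracting $(\operatorname{Re}\lambda)u$ from $f$ produces a periodic orbit. ∎

Prop. 8 and Lem. 9 prove the second statement of Thm. 3.

## V. AN EIGENVALUE OF ARBITRARILY HIGH MULTIPLICITY FOR $d_0d_1<0$

From now on, $d_0d_1<0$. The boundary conditions can then be written as
$$\hat u(1)=M\hat u(0),\qquad M=(m_{ij}),\quad\det M<0.$$
Regularity means that $m_{12}\neq0$ or $\operatorname{tr}M\ne0$.

For a real potential $q\in L_1$, let $c(x,\lambda)$ and $s(x,\lambda)$ solve $y''=(q+\lambda)y$, with the matrix $\Phi_q:=(\hat c\ \,\hat s)$ equal to $I$ at $x=0$. The eigenvalues of $\partial_x^2-q$ under our boundary conditions are the zeros of
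$$\Delta_q(\lambda):=\det(\Phi_q(1,\lambda)-M).$$
Fix an even integer $N\geq2$. In this section, we construct $q$ such that $\Delta_q$ has a zero of order $N$ at the origin, and no other zero in $\mathbb H:=\{\operatorname{Re}\lambda\ge-1\}$.

### A. Changing the Characteristic Function

We temporarily allow a point mass $h\in\mathbb R$ at $x=1$. For a pair $(q,h)$ with $q$ smooth, and with $e:=(0,1)^T$, define
$$S_h:=\begin{bmatrix}1&0\\h&1\end{bmatrix},\quad\Psi:=S_h\Phi_q(1,\lambda),\quad\Delta:=\det(\Psi-M),\quad\chi:=[\Psi e,Me].$$
The next lemma uses the classical double commutation transformation [19], [20]. This is the step that requires $\det M<0$.

**Lemma 10.** Let $\mu$ be a real zero of $\chi$. For every $\rho\in\mathbb R$, there is a pair $(\tilde q,\tilde h)$ with
$$\tilde\chi=\chi,\qquad\tilde\Delta=\Delta+\frac{\rho\,\chi}{\lambda-\mu}.$$
For fixed $\mu$, this pair depends continuously on $(q,h,\rho)$, using the uniform norm for potentials.

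*Proof.* Let $g:=s(\cdot,\mu)$. Then $\hat g(0)=e$ and $S_h\hat g(1)=\kappa Me$ for some real $\kappa\ne0$. For $\nu>-\|g\|^{-2}$, define
$$\theta(x):=1+\nu\int_0^xg^2,\quad\beta:=\theta'/\theta,\quad\tilde q:=q-2\beta',\quad\tilde h:=h+\beta(1).$$
Given a solution of $y''=(q+\lambda)y$, set $j:=[\hat g,\hat y]/(\lambda-\mu)$, so that $j'=gy$. Define
$$(\tilde y,\tilde p)^T:=\hat y-\frac{\nu j}{\theta}\hat g.$$
Differentiating, and using $\beta=\nu g^2/\theta$ and $\beta'+\beta^2=2\nu gg'/\theta$, we get
$$\tilde y'=\tilde p-\beta\tilde y,\qquad\tilde p'=(q+\lambda-\beta'-\beta^2)\tilde y+\beta\tilde p.$$
Hence $\tilde y''=(\tilde q+\lambda)\tilde y$. Since $\beta(0)=0$, it follows that $\tilde\Psi=T_1\Psi T_0^{-1}$, where
$$T_0v=v-r_0[e,v]e,\qquad T_1v=v-r_1[Me,v]Me,$$
$$r_0=\frac{\nu}{\lambda-\mu},\qquad r_1=\frac{\nu\kappa^2}{\theta(1)(\lambda-\mu)}.$$
These matrices have determinant one, and fix $e$ and $Me$ respectively. Thus $\tilde\chi=\chi$. Moreover,
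$$T_1^{-1}MT_0v=Mv-(r_0-r_1\det M)[e,v]Me.$$
Evaluating the determinant in a basis $e,e'$ with $[e,e']=1$ gives
$$\tilde\Delta=\det(\Psi-T_1^{-1}MT_0)=\Delta+(r_0-r_1\det M)\chi.$$
This is the required formula, with
$$\rho=\nu+\frac{\nu\kappa^2|\det M|}{1+\nu\|g\|^2}.$$
The right-hand side has positive derivative in $\nu$, and maps $(-\|g\|^{-2},\infty)$ onto $\mathbb R$. ∎

### B. Algebraic Independence of the Modes

As in [11], [12], we need products of modes to be linearly independent. Let $c_j(x)$ and $s_j(x)$ be the coefficients of $\lambda^j$ in $c$ and $s$.

**Definition 11.** A potential is *$D$-independent* if the $2N$ functions $c_j,s_j$, $0\le j<N$, satisfy no nontrivial polynomial identity of degree at most $D$.

This property is open in $L_1$, since it says that a Gram determinant is nonzero. The next lemma obtains it from the Lie bracket argument of geometric control.

**Lemma 12.** Suppose $q\in L_\infty$ does not agree almost everywhere with a continuous function on any interval. Then $q$ is $D$-independent for every $D$.

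*Proof.* Let $\mathcal R:=\mathbb R[\lambda]/(\lambda^N)$, and regard $\Phi=\Phi_q$ as a curve in $SL_2(\mathcal R)$. Then $\Phi'=(B+qF)\Phi$, where
$$E=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad F=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=E+\lambda F.$$
Let $\mathcal I$ be the space of real polynomial functions on $\mathcal R^{2\times2}$ that vanish along this curve. For $A\in\mathfrak{sl}_2(\mathcal R)$, write $(\partial_AP)(\Phi):=\frac{d}{dt}P(e^{tA}\Phi)|_{t=0}$.

If $P\in\mathcal I$, then $\partial_BP+q\,\partial_FP=0$ almost everywhere along the curve. Were $\partial_FP$ nonzero at a point of the curve, $q$ would agree with a continuous function nearby. Hence $\partial_FP\in\mathcal I$, and then $\partial_BP\in\mathcal I$. So $\mathcal I$ is invariant under the real Lie algebra generated by $F$ and $B$.

This algebra contains $H:=BF-FB=\operatorname{diag}(1,-1)$ and $HB-BH=2E-2\lambda F$. It therefore contains $E$, $\lambda F$ and their commutator $\lambda H$. Repeated commutators with $\lambda H$ give all $\lambda^jE$ and $\lambda^jF$, so the algebra is all of $\mathfrak{sl}_2(\mathcal R)$.

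Since $\Phi(0)=I$, Taylor expansion gives $P(e^{A})=0$ for all $P\in\mathcal I$ and $A\in\mathfrak{sl}_2(\mathcal R)$. Thus $P$ vanishes near the identity of $SL_2(\mathcal R)$. Every $(c,s)\in\mathcal R^2$ near $(1,0)$ is the first row of a matrix in this neighbourhood, with second row $(0,c^{-1})$. A polynomial in $\mathcal I$ that depends only on the first row is therefore zero. ∎

### C. Assigning the Spectrum

**Proposition 13.** For every $D$, there is a $D$-independent polynomial $q$ such that $\Delta_q$ has a zero of order exactly $N$ at the origin, and no other zero in $\mathbb H$.

*Proof.* We start from a constant potential $q_0$ with $h=0$. With $k:=\sqrt{\lambda+q_0}$,
$$\chi=m_{22}\frac{\sinh k}{k}-m_{12}\cosh k,$$
$$\Delta_0=1+\det M-\operatorname{tr}M\cosh k+m_{12}k\sinh k+m_{21}\frac{\sinh k}{k}.$$
By regularity, $\Delta_0/\chi=Ck(1+o(1))$ as $\operatorname{Re}k\to\infty$, with $C\ne0$. Fix $q_0$ so large that $\chi\ne0$ and $|\Delta_0/\chi|\ge1$ on $\mathbb H$. The zeros $\mu_n$ of $\chi$ are the eigenvalues of a self-adjoint separated problem. They are real and simple, and $\mu_n\sim-\pi^2n^2$.

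*Step 1: the target.* The function $\Delta_0$ is real and entire of order $1/2$, so it has infinitely many zeros. As $N$ is even, some real monic polynomial $p$ of degree $N$ divides it. Set
$$\Delta_*:=\lambda^N\Delta_0/p,\qquad\Theta:=(\Delta_*-\Delta_0)/\chi.$$
Then $\Delta_*$ has the desired zeros. Also, $|\Delta_*/\chi|\ge c_*>0$ on $\mathbb H_0:=\mathbb H\cap\{|\lambda|\ge\frac12\}$.

Remove from the $k$-plane the discs of radius $\frac12$ centred on $i\pi\mathbb Z$ if $m_{12}=0$, or on $i\pi(\mathbb Z+\frac12)$ otherwise. On the remainder, $\Delta_0/\chi=O(|k|)$ for large $|k|$, and so $\Theta=O(|k|^{-1})$. Integrating around the discs, with $d\lambda=2k\,dk$, shows that the real residues $\rho_n$ of $\Theta$ at $\mu_n$ are bounded. Cauchy's formula on large circles avoiding the discs then gives
$$\Theta(\lambda)=\sum_{n\ge1}\frac{\rho_n}{\lambda-\mu_n}.$$
The series converges uniformly on $\mathbb H$, since $|\lambda-\mu_n|\ge|\mu_n|-1$ there.

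*Step 2: a finite family.* For $\tau\in\mathbb R^N$ and an integer $j$, let
$$\Delta^\tau:=\Delta_0+\sum_{n\le j}\frac{\rho_n\chi}{\lambda-\mu_n}+\sum_{n\le N}\frac{\tau_n\chi}{\lambda-\mu_n}.$$
By finitely many applications of Lem. 10, these are the characteristic functions of a continuous family of pairs $(q_\tau,h_\tau)$.

Write $\operatorname{jet}$ for the vector of the first $N$ Taylor coefficients at the origin, and let $\Lambda\tau$ be the jet of the last sum. The matrix $\Lambda$ is invertible, because $\chi(0)\neq0$ and $\sum_{n\le N}\tau_n/(\lambda-\mu_n)$ has a numerator of degree less than $N$.

Fix $r>0$ such that $|\sum_{n\le N}\tau_n/(\lambda-\mu_n)|\le c_*/2$ on $\mathbb H$ for $|\tau|\le r$. By Step 1 and Rouché's theorem, we can fix $j$ so large that, for all $|\tau|\le r$:

- (a) $\Delta^\tau$ has no zeros in $\mathbb H_0$, and exactly $N$ zeros in $|\lambda|<\frac12$;
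- (b) $|\tau-\Lambda^{-1}\operatorname{jet}\Delta^\tau|<r$.

*Step 3: polynomial potentials.* Let $\varrho$ be a bounded increasing function with a jump at every rational point. Let $m_\epsilon\ge0$ be continuous, with integral one and support in $[1-\epsilon,1]$. Consider
$$q_\tau^\epsilon:=q_\tau+h_\tau m_\epsilon+\epsilon\varrho,\qquad|\tau|\le r.$$
These potentials are bounded in $L_1$. As $\epsilon\to0$, their characteristic functions converge to $\Delta^\tau$, uniformly in $\tau$ and locally uniformly in $\lambda$.

For potentials bounded in $L_1$ and large $\lambda\in\mathbb H$, the entries of $\Phi_q(1,\lambda)$ equal those for $q=0$ up to factors $1+O(|\lambda|^{-1/2})$, uniformly in $q$. This is the standard estimate from their Volterra equations. By regularity, the zeros in $\mathbb H$ therefore stay in a fixed compact set. Hence (a) and (b) hold for $q^\epsilon_\tau$, for some fixed small $\epsilon$.

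By Lem. 12, every member of this compact family is $D$-independent. Now project the family orthogonally onto polynomials of high degree. The projections converge in $L_2$, uniformly in $\tau$. So (a), (b) and $D$-independence all hold for a continuous family of polynomials.

For this last family, (b) says that $\tau\mapsto\tau-\Lambda^{-1}\operatorname{jet}\Delta^\tau$ maps the ball $|\tau|\le r$ into itself. By Brouwer's theorem it has a fixed point, at which the jet vanishes. By (a), the corresponding polynomial has the required properties. ∎

We next decompose the state into $N$ critical coordinates and a stable remainder. This parallels the decomposition in [1], with a generalized nullspace in place of the nullspace.

**Proposition 14.** Let $D\ge1$, let $q$ be as in Prop. 13, and let $\mathcal L:=\partial_x^2-q$ on $X$. There are bounded linear maps $\mathcal T:\mathbb R^N\to X$ and $\mathcal F:L_2\to\mathbb R^N$ with the following properties.

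1. $\mathcal{TF}$ is the spectral projection of $\mathcal L$ at the origin, $\mathcal{FT}=I$, and $\mathcal{LT}=\mathcal TJ$.
2. For every polynomial map $V:\mathbb R^N\to\mathbb R^N$ of degree less than $D$, there is a polynomial $g(x,u)$ with $\deg_ug\le\deg V$ such that
$$\mathcal F\,g(\cdot,\mathcal T\xi)=V(\xi)\qquad\text{for all }\xi\in\mathbb R^N.$$

*Proof.* By variation of constants, the kernel of $(\lambda-\mathcal L)^{-1}$ is a function entire in $\lambda$ plus
$$\frac1{\Delta_q}\begin{bmatrix}c(x)&s(x)\end{bmatrix}C\begin{bmatrix}-s(x')\\c(x')\end{bmatrix},\qquad C:=I-\operatorname{adj}(M)\Phi_q(1,\lambda).$$
Here $\det C=\Delta_q$ and $\operatorname{tr}C=1-\det M+\Delta_q$.

Over $\mathcal R$, the matrix $(\lambda^N/\Delta_q)C$ thus has determinant zero and invertible trace. In particular, it has an invertible entry, and so it equals $rl^T$ for some $r,l\in\mathcal R^2$ with $l^Tr$ invertible. Define real functions $\phi_j,\psi_j$ by the following identities in $\mathcal R$:
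$$r_1c+r_2s=\sum_{j<N}\phi_j\lambda^j,\qquad l_2c-l_1s=\sum_{j<N}\psi_j\lambda^{N-1-j}.$$
This transformation of $(c,s)$ has determinant $-l^Tr$, so it is invertible. Hence the $2N$ functions $\phi_j,\psi_j$ also satisfy no polynomial identity of degree at most $D$.

Set $\mathcal T\xi:=\sum_j\xi_j\phi_j$ and $(\mathcal Fu)_j:=\int_0^1\psi_ju$. The coefficients of $\lambda^{-1}$ and $\lambda^{-2}$ in the resolvent are $\mathcal{TF}$ and $\mathcal TJ\mathcal F$. They also equal $\mathcal P$ and $\mathcal{LP}$, where $\mathcal P$ is the spectral projection. Since $\mathcal T$ is injective and $\mathcal F$ is surjective, the first statement follows.

For each $k<D$, the functions $\psi_j\phi^a$, with multi-indices $|a|=k$, are linearly independent. By density, their integrals against a polynomial $g_k(x)$ can be prescribed arbitrarily. Since
$$\mathcal F\big(g_k\,(\mathcal T\xi)^k\big)_j=\sum_{|a|=k}\binom ka\xi^a\int_0^1g_k\psi_j\phi^a,$$
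we can match each homogeneous part of $V$. ∎

## VI. REALIZING AN ARBITRARY VECTOR FIELD

Prop. 14 lets us prescribe small polynomial perturbations of $\dot\xi=J\xi$. In this section, we show that these suffice. Fix $\Sigma$, $Y$ and $\mathcal U$ as in Thm. 3.

### A. Persistence of Attracting Manifolds

A compact invariant $C^1$ manifold is *normally attracting* if it is normally hyperbolic with no unstable normal directions. By Fenichel's theorem [21], such a manifold attracts a neighbourhood exponentially, and every $C^1$-close vector field has a $C^1$-close normally attracting manifold.

**Definition 15.** A $C^1$ vector field $V$ on $\mathbb R^n$ *models* $\mathcal U$ if it has a normally attracting manifold $\Sigma'$, and there is a smooth map $\varpi$ from a neighbourhood of $\Sigma'$ to $\Sigma$ whose restriction to $\Sigma'$ is a $C^1$ diffeomorphism carrying $V$ to a field in $\mathcal U$.

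The field on $\Sigma$ is $(D\varpi\,V)\circ(\varpi|_{\Sigma'})^{-1}$, which is $C^1$. By Fenichel's theorem, modelling $\mathcal U$ persists under perturbations that are $C^1$-small near $\Sigma'$. We also need persistence for systems
$$\dot\eta=\delta\,a(\eta,w,\delta),\qquad\dot w=\mathcal L_sw+\delta\,b(\eta,w,\delta),\tag{8}$$
where $\eta\in\mathbb R^n$, and $a,b$ are continuous polynomial maps. Here $\mathcal L_s$ is either a Hurwitz matrix or the restriction of $\mathcal L$ to $\ker\mathcal F$. In the second case, $w\in Z\cap\ker\mathcal F$, and $b$ takes values in $\ker\mathcal F\subset L_2$.

**Lemma 16.** Suppose $a(\cdot,0,0)$ models $\mathcal U$. For small $\delta>0$, system (8) has a locally exponentially attracting, invariant, $C^1$-embedded copy of $\Sigma$, on which its vector field is $\delta\tilde Y$ with $\tilde Y\in\mathcal U$. If $w$ is finite-dimensional, then (8), in the time $\delta t$, models $\mathcal U$.

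*Proof.* Cut off $a$ and $b$ outside a bounded neighbourhood of $\Sigma'\times\{0\}$. For small $\delta$, the invariant manifold theorem [22, Sec. 6.1] gives an invariant $C^1$ graph $w=\Gamma_\delta(\eta)$ with $\|\Gamma_\delta\|_{C^1}\to0$. It also gives exponential decay of $w-\Gamma_\delta(\eta)$ along solutions, with constants independent of $\delta$.

On the graph, the field in the time $\delta t$ is $a(\eta,\Gamma_\delta(\eta),\delta)$. This is $C^1$-close to $a(\cdot,0,0)$, so it models $\mathcal U$. Lift its attracting manifold to the graph. Off the graph, $\eta$ obeys the reduced equation with an exponentially decaying error, so the lifted manifold is locally exponentially attracting.

In finite dimensions, the linearized normal flow is block triangular. One diagonal block is the normal flow within the graph. The other contracts at a rate independent of $\delta$, whereas all tangential rates are $O(\delta)$. The lifted manifold is therefore normally attracting. ∎

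### B. Converting a Vector Field to a Scalar ODE

Give the variable $\eta_j=y^{(j)}$ weight $j$. The *weight* of a polynomial is the largest total weight of its monomials.

**Lemma 17.** There exist an even $N\ge2$ and a polynomial $G$ of weight less than $N$ such that the equation
$$y^{(N)}=G(y,\dot y,\dots,y^{(N-1)}),\tag{9}$$
regarded as a vector field on $\mathbb R^N$, models $\mathcal U$.

*Proof.* Let $n:=2\dim\Sigma+1$. Takens' theorem [23, Thm. 3] states that $(y,Yy,\dots,Y^{n-1}y)$ embeds $\Sigma$ in $\mathbb R^n$ for a generic pair of a vector field $Y$ and a function $y$. Being an embedding is an open condition. After perturbing $Y$ within $\mathcal U$, we may thus assume that this holds for a smooth pair.

Identify $\Sigma$ with its image, and extend $Y^ny$ to a smooth function $G_0$ on $\mathbb R^n$. With $e_n$ the last unit vector, the field $J\eta+e_nG_0(\eta)$ restricts to $Y$ on $\Sigma$.

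We make $\Sigma$ normally attracting by Gramian feedback, as in [24]. The linearized flow induces a linear flow on the bundle $\mathcal N:=T\mathbb R^n|_\Sigma/T\Sigma$. Let $\bar e$ be the image of $e_n$ in $\mathcal N$. For any smooth section $\ell$ of $\mathcal N^*$, we can add to $G_0$ a function that vanishes on $\Sigma$ and has differential $\ell$ there. This adds the feedback $\bar e\ell$ to the normal dynamics.

Along any trajectory, the linearization with input direction $e_n$ is a chain of integrators up to feedback. It is thus controllable on every time interval, and so is its quotient. Let $b_t(p)\in\mathcal N_p$ be the vector that the normal flow carries to $\bar e$ in time $t$. Then, for $\kappa>0$,
$$W(p):=\int_0^1(1-t)e^{-2\kappa t}\,b_t(p)b_t(p)^*\,dt$$
is smooth and positive definite. Writing the normal flow along a trajectory as $\dot\zeta=A(t)\zeta$, differentiation gives
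$$\dot W\succeq AW+WA^*-\bar e\bar e^*+2\kappa W.$$
With $\ell:=-\bar e^*W^{-1}$, the closed loop therefore satisfies
$$\tfrac{d}{dt}(\zeta^*W^{-1}\zeta)\le-2\kappa\,\zeta^*W^{-1}\zeta.$$
The tangential flow is unchanged, so $\Sigma$ is normally attracting for large $\kappa$. By $C^1$ approximation near $\Sigma$, we obtain a polynomial $G_1$ for which $y^{(n)}=G_1(y,\dots,y^{(n-1)})$ models $\mathcal U$.

The weight of $G_1$ may exceed $n$. Choose $m\ge1$ such that $N:=n+m$ is even and exceeds this weight, and consider
$$\big(1+\epsilon\tfrac d{dt}\big)^my^{(n)}=G_1(y,\dots,y^{(n-1)}).$$
Solved for $y^{(N)}$, this has the form (9) with $G$ of weight less than $N$. Introduce $\eta:=(y,\dots,y^{(n-1)})$ and
$$w_i:=\big(1+\epsilon\tfrac d{dt}\big)^{i-1}y^{(n)}-G_1(\eta),\qquad1\le i\le m.$$
In the time $t/\epsilon$, the equation becomes (8), with $\delta=\epsilon$ and
$$\mathcal L_s=J-I,\qquad a=J\eta+e_n(G_1(\eta)+w_1),\qquad b_i=-DG_1(\eta)\,a.$$
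By Lem. 16, it models $\mathcal U$ for small $\epsilon$. ∎

### C. Converting the Scalar ODE to a PDE

We now use the usual rescaling at a nilpotent singularity [25]. The weight bound in Lem. 17 ensures that the rescaled nonlinearity is small.

*Proof of the third statement of Thm. 3.* Take $N$ and $G$ from Lem. 17. Because $G$ has weight less than $N$,
$$V^\delta(\xi):=J\xi+e_N\,\delta^NG(\xi_0,\delta^{-1}\xi_1,\dots,\delta^{1-N}\xi_{N-1})=J\xi+\sum_{k=1}^N\delta^kV_k(\xi)$$
for polynomial maps $V_k$. Set $n_0:=\max\{2,\deg G\}$ and $n_k:=n_{k-1}^2$. Apply Props. 13 and 14 with $D:=n_N+1$, and write $\mathcal Q:=I-\mathcal{TF}$.

We construct
$$U^\delta(\xi)=\mathcal T\xi+\sum_{k=1}^N\delta^kU_k(\xi),\qquad g^\delta(x,u)=\sum_{k=1}^N\delta^kg_k(x,u).$$
Here $U_k$ will be a polynomial of degree at most $n_k$ with coefficients in $X\cap\ker\mathcal F$, and $g_k$ will be a polynomial with $\deg_ug_k\le n_k$. We require the residual
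$$\mathcal E^\delta:=\mathcal LU^\delta+g^\delta(\cdot,U^\delta)-DU^\delta\,V^\delta$$
to be divisible by $\delta^{N+1}$.

Its constant term vanishes, because $\mathcal{LT}=\mathcal TJ$. For $1\le k\le N$, the coefficient of $\delta^k$ is
$$\mathcal LU_k-DU_k\,J\xi+g_k(\cdot,\mathcal T\xi)-\mathcal TV_k+R_k,\tag{10}$$
where $R_k$ is a polynomial in $\xi$ with coefficients in $L_2$, determined by the earlier steps. Its degree is at most $n_{k-1}^2=n_k$.

The image of (10) under $\mathcal F$ vanishes if
$$\mathcal Fg_k(\cdot,\mathcal T\xi)=V_k-\mathcal FR_k.$$
Prop. 14 provides such a $g_k$. The image under $\mathcal Q$ vanishes if
$$\mathcal LU_k-DU_k\,J\xi=-\mathcal Q\big(g_k(\cdot,\mathcal T\xi)+R_k\big).$$
On polynomials of degree at most $n_k$, the map $U\mapsto DU\,J\xi$ is nilpotent. It commutes with $\mathcal L$, which is invertible on $\ker\mathcal F$. A finite Neumann series therefore gives $U_k$, completing the construction.

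Now set
$$f(x,u):=-q(x)u+g^\delta(x,u),$$
which is a polynomial. For $\delta>0$, introduce smooth global coordinates on $Z$ by
$$u=U^\delta(\xi)+\delta^Nw,\qquad\xi=\mathcal Fu,\quad w\in Z\cap\ker\mathcal F.$$
Since $g^\delta$ is divisible by $\delta$, we have
$$\mathcal E^\delta+g^\delta(\cdot,U^\delta+\delta^Nw)-g^\delta(\cdot,U^\delta)=\delta^{N+1}B(\xi,w,\delta)$$
for a continuous polynomial map $B$ with values in $L_2$. As $\mathcal F\,DU^\delta=I$, the PDE (2) becomes
$$\dot\xi=V^\delta(\xi)+\delta^{N+1}\mathcal FB,\qquad\dot w=\mathcal Lw+\delta\,(I-DU^\delta\mathcal F)B.$$
Finally, substitute $\xi_j=\delta^j\eta_j$ for $0\le j<N$. Then
$$\dot\eta_j=\delta\Big[\big(J\eta+e_NG(\eta)\big)_j+\delta^{N-j}(\mathcal FB)_j\Big].$$
Since $N-j\ge1$, the PDE now has the form (8), and $a(\cdot,0,0)$ is the vector field of (9). The spectrum of $\mathcal L$ on $\ker\mathcal F$ lies in $\operatorname{Re}\lambda<-1$. Lem. 16 gives the result for small $\delta>0$. ∎

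## VII. EXAMPLES

Applying Thm. 3 requires only checking regularity and computing two determinants. The table lists several regular conditions, with $(d_0,d_1)$ given up to a common factor.

| Boundary conditions | $(d_0,d_1)$ | Statement of Thm. 3 |
|---|---|---|
| Dirichlet, Neumann, Robin | $(0,0)$ | 1 |
| Periodic, antiperiodic | $(1,1)$ | 2 |
| $u(1)=u(0)+u_x(0)$, $u_x(1)=u_x(0)$, from [1] | $(1,1)$ | 2 |
| Thermostat: $u_x(0)=\beta u(1)$, $u_x(1)=0$, $\beta\neq0$ | $(0,1)$ | 2 |
| Conditions (1), $\beta\ge0$ | $(\beta,1)$ | 2 |
| Conditions (1), $\beta<0$, $\beta\ne-1$ | $(\beta,1)$ | 3 |
| $u_x(0)=\epsilon u(1)$, $u_x(1)=\epsilon u(0)$, $\epsilon\ne0$ | $(1,-1)$ | 3 |

### A. Conditions with the Periodic Spectrum

For (1), the characteristic function of $\partial_x^2$ is $(1+\beta)(1-\cosh\sqrt\lambda)$. All $\beta\ne-1$ give the same eigenvalues, with the same algebraic multiplicities and the same nullspace. These linear data therefore cannot distinguish the second class from the third.

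### B. A Perturbation of Neumann Conditions

The conditions in the last row can be arbitrarily close to Neumann conditions. They also satisfy $u(1)u_x(1)-u(0)u_x(0)=0$, so they give exactly the same $L_2$ energy identity. Nevertheless, for each $\epsilon\neq0$, suitable polynomials $f(x,u)$ produce chaotic attractors of arbitrarily high dimension.

## VIII. CONCLUSION

In this paper, regular linear two-point boundary conditions for scalar semilinear parabolic PDEs were classified by the dynamics they allow. If $\det E_0\det E_1\ge0$, every limit set of a bounded solution is planar, and is a periodic orbit or contains an equilibrium. To prove that all bounded solutions converge to an asymptotically stable equilibrium, it then suffices to exclude other equilibria and periodic orbits.

If $\det E_0\det E_1<0$, every smooth flow on a closed manifold is realized as a local attractor, up to a small $C^1$ perturbation of its vector field and a rescaling of time. The polynomial reaction terms used for this depend on $x$, and their degree depends on the flow. We have not determined whether reaction terms $f(u)$ suffice, nor how the classification changes when the boundary conditions contain integral terms.

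## APPENDIX: PROOF OF LEMMA 2

We reduce the problem to separated boundary conditions. Fold the interval by setting $\mathbf u(x):=(u(x),u(1-x))^T$ for $x\in[0,\frac12]$. Each regular condition then takes the form
$$P\mathbf u(0)=0,\qquad(I-P)\big(\mathbf u'(0)-K\mathbf u(0)\big)=0,$$
for a projection $P$ and a matrix $K$. In (R1) we have $P=0$, and in (R3) we have $P=I$. In (R2), we take $I-P=(1,a)^T(b_0,b_1)$ and $K=-\gamma I$.

Choose a smooth map $G:[0,\frac12]\to GL_2(\mathbb R)$, equal to $I$ near $\frac12$, such that $G(0)^{-1}PG(0)$ is diagonal and $G'(0)=KG(0)$. This is possible because the diagonalizing matrix can be chosen with positive determinant.

The substitution $\mathbf u=G\mathbf w$ defines an automorphism $u=\mathcal Gw$ of each of $L_2$, $H^1$, $H^2$ and $C^1$. It transforms the boundary conditions into a Dirichlet or Neumann condition at each endpoint. Moreover,
$$\mathcal G^{-1}\partial_x^2\mathcal G=\mathcal A_0+\mathcal B,$$
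where $\mathcal A_0$ is the corresponding self-adjoint Laplacian and $\mathcal B:H^1\to L_2$ is bounded.

By [22, Sec. 1.4], this operator generates an analytic semigroup and has the same fractional power spaces as $\mathcal A_0$ up to order one. Hence $Z\subset H^{7/4}\subset C^1$. Since $X$ is dense in $Z$, all elements of $Z$ satisfy the boundary conditions.

The map $u\mapsto f(\cdot,u,u_x)$ is smooth from $Z$ to $L_2$. Existence, smooth dependence on $(t,u(0))$ for $t>0$, and the evolution operator of (3) now follow from [22, Secs. 3.3, 3.4 and 7.1]. Spatial smoothness follows by solving the equation for $u_{xx}$ and iterating.

If $u$ is bounded in $C^1$, the nonlinearity is bounded in $L_2$, so the solution is global. Variation of constants over unit time intervals bounds $u(t)$, for $t\ge1$, in the fractional power space of order $15/16$. This space embeds compactly in $Z$, which gives precompactness.

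Finally, if $v$ solves (3), then $w=\mathcal G^{-1}v$ satisfies
$$\|w_t-\mathcal A_0w\|\le C\|(I-\mathcal A_0)^{1/2}w\|$$
on compact time intervals. By the backward uniqueness theorem for this inequality [26, Sec. III.6], $w(t_0)=0$ implies $w=0$ at all earlier times. Forward uniqueness gives the same conclusion at later times. ∎
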